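\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,vlined]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Alg}{\mathrm{alg}}

\begin{document}
\title{Utility Maximizing Sequential Sensing\\ With a Vanishing Optimality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent senses $N$ resources, one per slot, and must irrevocably utilize or discard each of them within a horizon of $L$ slots. Ferrari, Zhao and Scaglione formulated this problem as a Partially Observable Markov Decision Process (POMDP) and proposed a heuristic for it. We give a closed-form policy, made of one index and two thresholds, whose \emph{total} expected utility stays within a constant of the exact optimum as $L$ grows. Under two explicit conditions the difference tends to zero, and the optimal regret is $A\log L+B\log\log L+C+o(1)$. The conditions hold for identical resources with arbitrary priors, and for generic heterogeneous channels sensed by energy detection between $0$ and $10$~dB. In contrast, every policy that tests the resources one after another loses at least order $\log L$.
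\end{abstract}

\section{Introduction}
We study the sensing problem introduced in \cite{FZS}. Each of $N$ resources is either good or bad, and one noisy sample of one resource can be taken per slot. A resource that is put to use yields a reward (if good) or a penalty (if bad) in every remaining slot. Each sample therefore delays the income from all the resources that are still waiting. This couples the choice of what to sense with the choice of when to stop. In \cite{FZS} the optimal stopping rule is shown to have two thresholds, but the thresholds and the selection rule are left undetermined, and a low-complexity substitute is evaluated by simulation. We ask how close a simple policy can provably come to the optimum.

\subsection{Main Results}
After stating the model in Section~\ref{sec:form}, we present in Section~\ref{sec:design} a policy that needs $O(N)$ operations per slot. For every instance, its total loss against the optimal policy is bounded in $L$ (Theorem~\ref{th:one}). This identifies the coefficient of $\log L$ in the optimal regret and a further term in $\log\log L$. Our main result, Theorem~\ref{th:two}, gives conditions under which the total loss tends to zero, although the utility itself grows linearly in $L$.

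At this accuracy the best threshold for a resource depends on the beliefs about all the others. The agent might then profit from sensing one resource only to decide when to stop on another. Two exact inequalities exclude this. The first bounds the value of such a sample (Lemma~\ref{lem:info}). The second shows that sensing the most promising resource is the way of finding good resources that reveals \emph{least} about the remaining ones (Lemma~\ref{lem:leader}). In Section~\ref{sec:app} we apply the results to spectrum sensing and marketing.

\subsection{Related Work}
Most guarantees in active testing follow Chernoff \cite{Chernoff} and are of first order: the \emph{ratio} to the optimal cost tends to one. Closest to our setting are \cite{CSZ,CZ}, which minimize a weighted detection delay without and with switching, and the recent work of Xing and Fellouris \cite{XF}, which attains first-order optimality for all successive detection times. The idea of setting a stream aside at an intermediate threshold appears in \cite{XF}, where that threshold is a tuning parameter. Here we determine it to within $o(1)$. Higher-order results for sequential design with a single terminal decision are given in \cite{Keener,LL}.

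Optimality to within a vanishing fraction of the cost of one sample was obtained by Lorden \cite{Lorden77} for passive tests; see also \cite{FT}. We use his solution of the one-sided problem throughout. We know of no earlier result of this accuracy for several streams that compete for one sensor and are decided at different times.

Ordering by reward per unit of time, and the interchange arguments behind it, go back to \cite{Smith,Gittins}. Sensing the most promising stream is known to minimize the expected time in the search for one good stream \cite{Lai,CK,Pop}. Lemma~\ref{lem:leader} concerns convex, non-additive functions of the beliefs that the search leaves behind.

\section{Problem Formulation}\label{sec:form}
\subsection{Problem Statement}
The states $s_i\in\{0,1\}$ are independent, and $g_i=1-s_i$ indicates that resource $i$ is good. Its samples are i.i.d.\ with density $f^i_{s_i}$. At each time $k=0,\dots,L-1$ the agent may utilize or discard any pending resources. If some remain, it senses one of them at cost $c>0$. Resource $i$ is decided at a time $\tau_i\le L-1$. If utilized, it earns $(L-\tau_i)r_i$ when good and $-(L-\tau_i)\rho_i$ when bad, with $r_i,\rho_i>0$.

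Let $\omega_i[k]$ be the posterior probability that $i$ is good, $z_i[k]$ the corresponding odds, and $x_i[k]=\log z_i[k]$. The priors lie in $(0,1)$. Let $n_i(k)$ count the samples of $i$ taken before time $k$, and put $p_i=n_i(\tau_i)$ and $X_i=x_i[\tau_i]$. Let $E_i^0$ be the event that $i$ is good and discarded, and $E_i^1$ the event that it is bad and utilized. The regret, which is $L\sum_i\omega_i[0]r_i$ minus the expected utility, equals
\begin{equation}\label{eq:regret}
\Psi=\sum_i\E\Big[cp_i+r_ig_i\tau_i+(L-\tau_i)\big(r_i\one_{E_i^0}+\rho_i\one_{E_i^1}\big)\Big].
\end{equation}
Its minimum over all policies is $\Psi^*$, so $\Psi-\Psi^*$ is the total utility that a policy loses against the optimum. We write $\ell=\log L$. All limits are for $L\to\infty$ with the other parameters fixed.

We assume that $Y_i=\log(f_0^i/f_1^i)$, evaluated at one sample, is non-arithmetic and has a finite fourth moment in both states. With $P_s,\E_s$ denoting the law in state $s$, let
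\[
D_i=\E_0Y_i,\qquad \bar D_i=-\E_1Y_i,\qquad \kappa_i=r_iD_i .
\]
We label the resources so that $\kappa_1\ge\dots\ge\kappa_N$, and write $i\succ j$ if $\kappa_i>\kappa_j$. A \emph{class} is a maximal set of resources with equal $\kappa$.

\subsection{One-Sided Tests}
We view the samples of each resource as an infinite sequence drawn in advance, its \emph{tape}. Let $S_n$ be the sum of the first $n$ log-likelihood ratios on a tape. We use three classical facts. Each also holds with the states exchanged and $S$ replaced by $-S$, and a bar marks the resulting quantities.
\begin{itemize}
\item[(F1)] $P_1(\sup_nS_n\ge t)\le e^{-t}$.
\item[(F2)] Under $P_0$, the overshoot of $S$ over $t\ge0$ has a bounded second moment and converges in law, as $t\to\infty$, to a variable $\chi$. The passage time has mean $(t+\E\chi)/D+o(1)$ and second moment $O(t^2)$. Moreover $P_1(\sup_nS_n\ge t)\sim e^{-t}\E e^{-\chi}$ \cite{Lorden70,Woodroofe,Gut}.
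\item[(F3)] The number $\lambda=D\,\E e^{-\chi}$ equals $\bar D\,\E e^{-\bar\chi}$. The infimum over stopping times
\[
v(K)=\inf_n\{\E_0n+KP_1(n<\infty)\}
\]
is attained by the first $n\ge0$ with $e^{S_n}\ge\lambda K$ \cite{Lorden77}.
\end{itemize}
It follows that, as $K\to\infty$,
\begin{equation}\label{eq:v}
v(K)=\frac{\log(\lambda K)+1+\E\chi}{D}+o(1),\qquad
\bar v(K)=\frac{\log(\lambda K)+1+\E\bar\chi}{\bar D}+o(1).
\end{equation}

\section{Opportunistic Sequential Sensing}\label{sec:design}
\subsection{A Closed-Form Policy}
Our policy is Algorithm~\ref{alg}, and we denote its regret by $\Psi^{\Alg}$.

\begin{algorithm}[ht]
$\A=\{1,\dots,N\}$, $k=0$; all beliefs below are the current ones\;
\While{$\A\ne\emptyset$ and $k<L-1$}{
1) Sense the resource $i\in\A$ with the largest index (ties go to the smallest label)
\[
I_i=\frac{\omega_ir_i}{\omega_i\ell/D_i+(1-\omega_i)/\lambda_i},
\]
update its belief, and increase $k$ by one\;
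2) If $z_i\ge\rho_i\lambda_iL\big/\big(c+r_i+\sum_{j\in\A\setminus\{i\}}r_j\omega_j\big)$, utilize $i$ and remove it from $\A$\;
3) Otherwise, if $z_i\le c/(r_i\lambda_iL)$, discard $i$ and remove it from $\A$\;}
Discard the resources left in $\A$.
\caption{Closed-form selection and stopping rules}\label{alg}
\end{algorithm}

The index of \cite{FZS} charges a bad resource the time needed to discard it, about $\ell/\bar D_i$. Ours charges only $1/\lambda_i$, because a resource that looks bad can be left pending at no cost. We will use the index in the form
\begin{equation}\label{eq:index}
\frac1{I_i}=\frac{\ell}{\kappa_i}+\frac1{r_i\lambda_iz_i}.
\end{equation}
The denominator in step 2 is the current price of one slot.

\subsection{Asymptotic Regret}
In this subsection and the next, $\omega_i$ and $z_i$ are the prior values. Let $w_i=c+r_i+\sum_{j>i}r_j\omega_j$ and $d_{ij}=1/\kappa_j-1/\kappa_i$, and define
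\[
A=\sum_i\Big[\frac{\omega_iw_i}{D_i}+\frac{(1-\omega_i)c}{\bar D_i}\Big],\qquad
B=\sum_{i\succ j}\frac{(1-\omega_i)\omega_jr_j}{\bar D_i}.
\]

\begin{theorem}\label{th:one}
For every instance, $\Psi^{\Alg}-\Psi^*=O(1)$ and $\Psi^*=A\log L+B\log\log L+O(1)$.
\end{theorem}

The next theorem involves the number of samples of $i$ that one sample from the sensor of $j$ can replace:
\[
\beta_{ij}=\sup_{K>0}\big\{v_i(K)-\E_0v_i(Ke^{-Y_j})\big\}.
\]

\begin{theorem}\label{th:two}
Assume that
\begin{itemize}
\item[(C1)] resources of the same class have the same $r,\rho,f_0,f_1$ (their priors may differ);
\item[(C2)] $r_j\beta_{ij}\le4r_i$ whenever $i\succ j$.
\end{itemize}
Then
\[
\lim_{L\to\infty}\big(\Psi^{\Alg}-\Psi^*\big)=0,
\]
and $\Psi^*=A\log L+B\log\log L+C+o(1)$ for a constant $C$. If the $\kappa_i$ are distinct, $C$ is obtained by inserting \eqref{eq:v} in
\[
\Psi^*=\sum_i\omega_iw_i\,v_i\Big(\frac{\rho_iL}{z_iw_i}\Big)
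+\sum_i(1-\omega_i)c\,\bar v_i\Big(\frac{z_ir_iL}{c}\Big)
+\sum_{i\succ j}(1-\omega_i)\omega_jr_j\,\bar v_i(z_ir_id_{ij}\ell)+o(1).
\]
\end{theorem}

Condition (C1) is void when the $\kappa_i$ are distinct, and (C2) is void for identical resources. The following lemma shows that (C2) always holds when the resources have a common sensor.

\begin{lemma}\label{lem:beta}
$\beta_{ij}\le\E_0(Y_j)_+/\lambda_i$. If $i$ and $j$ have the same $f_0,f_1$, then $\beta_{ij}\le1$.
\end{lemma}
\begin{proof}
The second claim is the Bellman inequality $v(K)\le1+\E_0v(Ke^{-Y})$. The optimal rule for $K$ has $P_1(n<\infty)\le1/(\lambda K)$ by (F1). Using it for $Ke^t$, $t>0$, gives $0\le v(Ke^t)-v(K)\le(e^t-1)/\lambda$. Hence $v$ is nondecreasing and $(1/\lambda)$-Lipschitz in $\log K$, which proves the first claim.
\end{proof}

The index of \cite{FZS} is derived from policies that finish one test before starting the next. Such policies miss even the leading term.

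\begin{proposition}\label{prop}
Policies that never return to a resource after sensing another one satisfy
\[
\liminf_{L\to\infty}\frac{\Psi}{\ell}\ge A+\sum_{i<j}\min\Big\{\frac{(1-\omega_i)\omega_jr_j}{\bar D_i},\frac{(1-\omega_j)\omega_ir_i}{\bar D_j}\Big\}.
\]
If $N=2$, $\kappa_1>\kappa_2$ and $\omega_1$ is small enough, the index policy of \cite{FZS} with its closed-form thresholds also has $\liminf\Psi/\ell>A$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

\subsection{A Decomposition of the Regret}
Fix a large constant $K_0$, and let $\sigma_i$ be the number of samples after which the log-odds along tape $i$ first leave $(-\ell-K_0,\ell+K_0)$. A family of policies indexed by $L$ is \emph{regular} if $p_i\le\sigma_i$ and $P(E_i^0\cup E_i^1)=O(\ell/L)$ for all $i$. An event is \emph{rare} if its probability is $O(L^{-a})$ for some $a>0$.

\begin{lemma}\label{lem:reg}
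Algorithm~\ref{alg} is regular, and so is some optimal policy. Under a regular policy, $p_i$ and $\max_k|x_i[k]|$ have $L^2$ norm $O(\ell)$, so rare events contribute $o(1)$ to their means. Moreover, for each $\delta>0$,
\begin{equation}\label{eq:conc}
\E\big[g_i\big(|p_i-\ell/D_i|-\delta\ell\big)_+\big]\to0.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

Let $M=\lceil\sqrt\ell\,\rceil$. For a class $\C$, let $\J$ be the set of resources with smaller $\kappa$, and let $U=c+\sum_{j\in\J}r_jg_j$. Define
\begin{align*}
\Psi_i^d&=c\,\E[(1-g_i)p_i]+r_iLP(E_i^0),\\
\Psi_{ij}&=\E\big[r_jg_j\big(n_i(\tau_j)-g_ip_i\big)+r_ig_i\big(n_j(\tau_i)-M\big)_+\big],\\
\Psi_\C&=\sum_{i\in\C}\Big\{\E\, g_i\Big[Up_i+r_i\sum_{j\in\C}n_j(\tau_i)+r_i\sum_{j\in\J}\big(n_j(\tau_i)\wedge M\big)\Big]+\rho_iLP(E_i^1)\Big\}.
\end{align*}
For a regular policy errors are rare, so replacing $L-\tau_i$ by $L$ in \eqref{eq:regret} changes it by $o(1)$. Substituting $\tau_i=\sum_jn_j(\tau_i)$ then gives
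\begin{equation}\label{eq:dec}
\Psi=\sum_i\Psi^d_i+\sum_{i\succ j}\Psi_{ij}+\sum_\C\Psi_\C+o(1).
\end{equation}
Algorithm~\ref{alg} nearly minimizes all these terms at once.

\begin{lemma}\label{lem:pair}
Every regular policy satisfies
\[
\Psi_i^d\ge(1-\omega_i)c\,\bar v_i(z_ir_iL/c)+o(1),\qquad
\Psi_{ij}\ge(1-\omega_i)\omega_jr_j\,\bar v_i(z_ir_id_{ij}\ell)+o(1)\quad(i\succ j),
\]
and Algorithm~\ref{alg} attains both bounds.
\end{lemma}
\begin{proof}
Serving two good resources in the wrong order costs order $\ell$. Before turning to $j$, the agent must thus run a one-sided test on $i$ with an error cost of that order. This is the source of the $\log\log L$ term. The details are in Appendix~\ref{app:pair}.
\end{proof}

\begin{lemma}\label{lem:class}
Let $A_\C=\sum_{i\in\C}\omega_iw_i/D_i$.
\begin{itemize}
\item[(a)] Every regular policy has $\Psi_\C\ge A_\C\ell-O(1)$, and Algorithm~\ref{alg} has $\Psi_\C\le A_\C\ell+O(1)$.
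\item[(b)] Under (C1) and (C2) there is a constant $C_\C$ such that every regular policy has $\Psi_\C\ge A_\C\ell+C_\C+o(1)$, and Algorithm~\ref{alg} attains this bound. For $\C=\{i\}$ the bound is $\omega_iw_iv_i(\rho_iL/(z_iw_i))+o(1)$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendices~\ref{app:classa} and~\ref{app:classb}. Part (b) rests on the two lemmas below.
\end{proof}

Theorems~\ref{th:one} and~\ref{th:two} follow by applying \eqref{eq:dec}, Lemmas~\ref{lem:pair} and~\ref{lem:class}, and \eqref{eq:v} to Algorithm~\ref{alg} and to a regular optimal policy.

\subsection{The Value of Information About Other Resources}
Suppose that $i$ is good, that a slot has price $w$, and that $y=x_i-\log(\rho_iL)$. After centering, the least cost of completing the test of $i$ is
\begin{equation}\label{eq:Q}
Q(y,w)=w\,v_i\Big(\frac{e^{-y}}{w}\Big)+\frac{wy}{D_i}
=\inf_n\E_0\Big[\frac{w(y+S_n)}{D_i}+e^{-(y+S_n)}\Big].
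\end{equation}
The infimum is over stopping times of finite mean, and the equality follows from Wald's identity and a change of measure. In particular,
\begin{equation}\label{eq:Qsub}
Q(y,w)\le wy/D_i+e^{-y},\qquad Q(y,w)\le\E_0Q(y+Y_i,w).
\end{equation}
Let $w$ range over a compact subset of $(0,\infty)$. By \eqref{eq:v}, $Q(y,w)$ converges uniformly, as $y\to-\infty$, to
\[
\varphi(w)=\frac{w}{D_i}\Big(\log\frac{\lambda_i}{w}+1+\E\chi_i\Big).
\]
Also, $Q$ is bounded below and is at most a constant times $1+y_+$. Since $Q$ is concave in $w$, information about the price is useful. The next lemma bounds its value.

\begin{lemma}\label{lem:info}
Let $a>0$, let $\omega$ and $\omega'$ be the beliefs about $j$ before and after one sample, and put $w=a+r_j\omega$, $w'=a+r_j\omega'$. For every $y$,
\[
\E Q(y,w')\ge Q(y,w)-r_j\beta_{ij}\,\omega(1-\omega).
\]
The same inequality holds for $\varphi$.
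\end{lemma}
\begin{proof}
The function $h(w,b)=wv_i(b/w)$ is an infimum of linear functions, so it is homogeneous and superadditive. Let $f_0,f_1$ be the densities of $j$, $f=\omega f_0+(1-\omega)f_1$, $b=e^{-y}$, and $\alpha=r_j\omega(1-\omega)/w$. Since $w'f=af+r_j\omega f_0$,
\[
(w'f,\,bf)=\frac{af+r_j\omega^2f_0}{w}\,(w,b)+\alpha\,(wf_0,\,bf_1).
\]
Applying $h$ and integrating gives
\[
\E h(w',b)\ge(1-\alpha)h(w,b)+\alpha w\,\E_0v_i(be^{-Y_j}/w)\ge h(w,b)-\alpha w\beta_{ij}.
\]
The linear term of $Q$ is unaffected because $\E w'=w$. Letting $y\to-\infty$ gives the claim for $\varphi$.
\end{proof}

Next, consider $n$ resources with a common sensor and no horizon. A \emph{leader} is a resource of maximal belief. A \emph{round} on a resource samples it once and continues while its belief exceeds its value at the start of the round. A round on a bad resource ends almost surely. On a good resource it is infinite with a probability $q>0$.

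The \emph{leader rule} repeatedly plays a round on a leader. When a round is infinite, its resource is \emph{selected} and removed, and the rule goes on with the others. Bad resources drift to belief $0$, so at least $m$ selections occur if and only if at least $m$ resources are good, almost surely. For a symmetric function $F$ on $[0,1]^{n-m}$, define
\[
\Lambda_m(\boldsymbol\omega;F)=\E\big[F(\text{remaining beliefs at the $m$th selection});\ m\text{ selections occur}\big].
\]
By symmetry, the way ties are broken does not matter.

\begin{lemma}\label{lem:leader}
Let $F$ be continuous, symmetric, and convex in each argument. If $\boldsymbol\omega'$ results from $\boldsymbol\omega$ by one sample of any resource, then $\E\Lambda_m(\boldsymbol\omega';F)\ge\Lambda_m(\boldsymbol\omega;F)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:leader}.
\end{proof}

\section{Applications}\label{sec:app}
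\subsection{Sequential Spectrum Sensing}
In the cognitive radio model of \cite{FZS} the samples are exponential, and a busy channel multiplies their mean by $1+\zeta$, where $\zeta$ is the sensing SNR. Under $P_1$ the overshoot of $-S$ is exponential with mean $\zeta$. Therefore
\[
D=\log(1+\zeta)-\frac{\zeta}{1+\zeta},\qquad \bar D=\zeta-\log(1+\zeta),\qquad \lambda=\frac{\bar D}{1+\zeta},
\]
and Algorithm~\ref{alg} involves only elementary functions.

Let $t=(1+\zeta)\log(1+\zeta)/\zeta$, which increases with $\zeta$. Then $\E_0Y_+/D=1+e^{-t}/(t-1)$ is decreasing, and it is below $1.65$ at $\zeta=1$. The ratio $D/\lambda=(1+\zeta)D/\bar D$ is increasing, because its numerator and denominator vanish at $0$ and the ratio of their derivatives is $t$. It is below $2.16$ at $\zeta=10$. If all SNRs lie between $0$ and $10$~dB, Lemma~\ref{lem:beta} gives, for $i\succ j$,
\[
r_j\beta_{ij}\le1.65\,\kappa_j/\lambda_i\le1.65\cdot2.16\,r_i<4r_i .
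\]
So (C2) holds for all rewards, penalties and priors. This range contains the $5$--$10$~dB simulated in \cite{FZS}.

\subsection{Marketing Strategy}
For the marketing model of \cite{FZS}, no selection rule among several products was given there. With a common advertising cost, that model has the same controlled belief process and the same expected rewards as Section~\ref{sec:form}. Algorithm~\ref{alg} and both theorems apply to it unchanged.

\section{Conclusions}
A closed-form policy solves the sensing POMDP to within a bounded total loss for every instance, and to within a vanishing total loss under (C1) and (C2). When these conditions fail, we have proved only the bounded loss. Our results are for fixed $N$, and we have not estimated how the remainder depends on it.

\appendices
\section{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
From any point of $(-\ell-K_0,\ell+K_0)$ the walk exits within $O(\ell)$ steps with probability at least $1/2$. Hence $\E\sigma_i^m=O(\ell^m)$ for every $m$. The last increment before exit has second moment $O(\E\sigma_i)$. Whenever $p_i\le\sigma_i$ for all $i$, this gives the norm bounds and $P(\max_i\tau_i\ge L/2)=O(\ell^2/L^2)$.

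The log-odds thresholds of Algorithm~\ref{alg} are $\pm\ell+O(1)$. By (F1) its error probabilities are $O(1/L)$, so it is regular and $\Psi^*\le\Psi^{\Alg}=O(\ell)$. By \cite[Lemma~3 and Section~III-B]{FZS}, some optimal policy decides on $i$ at the latest when
\[
\omega_i[k]\le\min\Big\{\frac{c}{(L-k-1)r_i},\frac{\rho_i}{\rho_i+r_i}\Big\}\quad\text{or}\quad
\omega_i[k]\ge\max\Big\{\frac{(L-k)\rho_i-c}{(L-k)\rho_i+r_i},\frac{\rho_i}{\rho_i+r_i}\Big\}.
\]
This policy has $p_i\le\sigma_i$, and \eqref{eq:regret} with $\Psi^*=O(\ell)$ bounds its error probabilities by $O(\ell/L)$.

For \eqref{eq:conc}, take $\epsilon>0$ small compared with $\delta$. By Doob's inequality with fourth moments, $|S_n-nD_i|\le\epsilon\ell$ for all $n\le(1/D_i+\delta)\ell$, except with $P_0$-probability $O(\ell^{-2})$. By H\"older's inequality the exceptional event contributes $o(1)$. Outside it, $p_i\le(1/D_i+\delta)\ell$, and $p_i<(1/D_i-\delta)\ell$ implies $X_i\le(1-\epsilon)\ell$. For a good resource this last event is rare, since
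\begin{equation}\label{eq:low}
P\big(g_i=1,\ X_i\le(1-\epsilon)\ell\big)\le P(E_i^0)+L^{1-\epsilon}P(E_i^1).
\end{equation}

\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}
Here $P_0,P_1$ refer to the state of $i$, and $\omega_i,z_i$ are the priors.

\emph{Lower bounds.} Let $n\le\sigma_i$ be a stopping time for tape $i$, with the other tapes acting as independent randomization. Let $H$ be an event determined at time $n$ whose complement is rare under $P_1$. For $K=O(L)$ we claim that
\begin{equation}\label{eq:test}
\E_1n+KP_0(H)\ge\bar v_i(K)-o(1).
\end{equation}
Let $n'=n$ on $H$, and otherwise let $n'$ be the first time at which $S\le-2\ell$. Then $n'\ge n$ is a stopping time, $\E_1n'\le\E_1n+o(1)$ by (F2), and $P_0(n'<\infty)\le P_0(H)+L^{-2}$ by (F1). This proves \eqref{eq:test}. Taking $n=p_i$, $H=\{i\text{ is discarded}\}$ and $K=z_ir_iL/c$ gives the bound on $\Psi_i^d$.

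The integrand of $\Psi_{ij}$ is nonnegative when $j$ is bad, so we condition on $j$ being good. Take $n=n_i(\tau_j)$, and let $H$ be the event that $i$ is not utilized at or before $\tau_j$. If $i$ is bad, the integrand is $r_jn$. If $i$ is good, it is nonnegative outside $H$. On $H$, unless $i$ is wrongly discarded, we have $\tau_j<\tau_i$, and the integrand is at least $r_i(p_j-M)-r_jp_i$. Since $r_i/D_j-r_j/D_i=r_ir_jd_{ij}$, \eqref{eq:conc} gives, for each small $\delta>0$,
\[
\Psi_{ij}\ge(1-\omega_i)\omega_jr_j\big[\E_1n+z_ir_i(d_{ij}-\delta)\ell\,P_0(H)\big]-o(1).
\]
We apply \eqref{eq:test} and let $\delta\to0$, using \eqref{eq:v}.

\emph{Algorithm~\ref{alg}.} Step 3 is the optimal rule of (F3) for $\bar v_i(z_ir_iL/c)$. The algorithm takes no more samples than that rule. It discards only when that rule stops or at the deadline, which is reached with probability $o(1/L)$. So it attains the bound on $\Psi_i^d$.

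For $i\succ j$, let $z^*=1/(r_i\lambda_id_{ij}\ell)$, and let $\nu$ be the first time at which the odds on tape $i$ are at most $z^*$. This is the optimal rule for $\bar v_i(z_ir_id_{ij}\ell)$, and $P_0(\nu<\infty)=O(1/\ell)$. Let $\underline z_i,\underline z_j$ be the infima of the odds along the two tapes. For a good resource, $|\log\underline z|$ has an exponential tail by (F1). By \eqref{eq:index}, there is a constant $b>0$ such that, while both resources are pending,
\begin{align}
&\text{$i$ is sensed only if } z_i[k]\ge z^*\big/\big(1+b/(\ell\underline z_j)\big),\label{eq:pi}\\
&\text{$j$ is sensed only if } z_i[k]<z^*\text{ and } z_j[k]\ge\underline z_i/b.\label{eq:pj}
\end{align}

Suppose that $i$ is bad and $j$ is good. Since $\E\log(1+b/(\ell\underline z_j))\to0$, \eqref{eq:pi} and (F2) show that the mean of $n_i(\tau_j)$ is at most $\E_1\nu+o(1)$.

Suppose that $i$ is good. On $\{\nu=\infty\}$ the integrand vanishes by \eqref{eq:pj}. If $j$ is bad, \eqref{eq:pj} bounds the remaining contribution by a constant times $\E_0[1+|\log\underline z_i|;\ \underline z_i\le z^*]$, which is $o(1)$.

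If both are good, the integrand is at most $r_ip_j-r_jp_i+r_jn_i(\tau_j)$. Let $\nu'$ be the first time at which the odds on tape $i$ are at most $(1-\delta)z^*$. For large $L$, \eqref{eq:pi} gives $n_i(\tau_j)\le\delta\ell$ on $\{\nu<\infty\}$, except on the following events:
\begin{itemize}
\item $\{\nu<\infty=\nu'\}$, of probability $(O(\delta)+o(1))/\ell$ by (F2);
\item $\{\delta\ell<\nu'<\infty\}$, of probability at most $(z^*/z_i)P_1(\nu'>\delta\ell)=o(1/\ell)$;
\item $\{\nu<\infty,\ \underline z_j<\ell^{-1/2}\}$, of probability $O(\ell^{-3/2})$.
\end{itemize}
On these we use $n_i(\tau_j)\le p_i$. By \eqref{eq:conc}, the conditional mean of the integrand is at most $r_ir_jd_{ij}\ell P_0(\nu<\infty)+O(\delta)+o(1)$. Summing the cases and letting $\delta\to0$ gives
\[
\Psi_{ij}\le(1-\omega_i)\omega_jr_j\big[\E_1\nu+z_ir_id_{ij}\ell\,P_0(\nu<\infty)\big]+o(1),
\]
and the bracket equals $\bar v_i(z_ir_id_{ij}\ell)$.

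\section{Proof of Lemma~\ref{lem:class}(a)}\label{app:classa}
Put $\theta_j=g_j/D_j-(1-g_j)/\bar D_j$. Given all the states, Wald's identity reads
\begin{equation}\label{eq:wald}
\E[n_j(\tau_i)\mid\mathbf s]=\theta_j\,\E\big[x_j[\tau_i]-x_j[0]\mid\mathbf s\big].
\end{equation}
Within a class $r_i/D_j=r_j/D_i$. Hence, up to a constant independent of the policy and of $L$,
\begin{align*}
\Psi_\C={}&\sum_{i\in\C}\Big\{\frac{\E[g_i(U+r_i)X_i]}{D_i}+\rho_i\E\big[g_ie^{\ell-X_i};\ i\text{ utilized}\big]\Big\}
+\sum_{\substack{i,j\in\C\\ i<j}}\frac{r_j}{D_i}\E\big[g_ig_j(x_j[\tau_i]+x_i[\tau_j])\big]\\
&+\sum_{i\in\C}r_i\,\E\, g_i\Big[\sum_{j\in\C}(1-g_j)n_j(\tau_i)+\sum_{j\in\J}\big(n_j(\tau_i)\wedge M\big)\Big].
\end{align*}
If each $X_i$ and each sum $x_j[\tau_i]+x_i[\tau_j]$ is replaced by $\ell$, the first line becomes $A_\C\ell+O(1)$.

For the lower bound we drop the second line. One of $i,j$ is decided no later than the other, so
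\[
x_j[\tau_i]+x_i[\tau_j]\ge\ell-(\ell-X_i)_+-(\ell-X_j)_+-|\log\underline z_i|-|\log\underline z_j|.
\]
Discarding a good resource is rare, and $\rho_ie^t-bt_+$ is bounded below for any constant $b$. The lower bound follows.

For Algorithm~\ref{alg} the error terms are $O(1)$, and for good $i$ the mean of $(\max_kx_i[k]-\ell)_+$ is $O(1)$. Within a class, \eqref{eq:index} gives priority to the larger value of $r_i\lambda_iz_i[k]$. While a good $i$ is pending, a bad $j\in\C$ is thus sensed only if its odds exceed a constant times $\underline z_i$, which takes $O(1)$ samples on average. By \eqref{eq:pj}, a resource of $\J$ is sensed before a good $i$ is decided with probability $O(1/\ell)$. So the second line is $O(1)$.

Finally, let $i,j\in\C$ be good, and let $j$ be the one whose minimal priority along its tape is lower, with ties resolved as in the algorithm. Before $\tau_i$, tape $j$ is not read beyond the first time it attains its minimum. The largest rise of that tape before its minimum has an exponential tail, by (F1). So $x_j[\tau_i]+x_i[\tau_j]$ has mean at most $\ell+O(1)$.

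\section{Proof of Lemma~\ref{lem:leader}}\label{app:leader}
Let $j$ be the sampled resource, and let $\Delta=\E\Lambda_m(\boldsymbol\omega';F)-\Lambda_m(\boldsymbol\omega;F)$. If $j$ is a leader, the sample starts a round of the leader rule, and $\Delta=0$. Otherwise let $1$ be a leader, so that $z_1>z_j$.

Let \emph{block $1$} be a round on $1$. Let \emph{block $j$} sample $j$ once and continue while its odds exceed the present value $z_1$. An infinite block selects its resource. One sample of $j$ followed by the leader rule amounts to block $j$, then block $1$, then the leader rule. We show that exchanging the two blocks does not increase the value.

If $m\ge2$, both blocks are played in either order and the values agree. Let $m=1$, and let $\psi(\omega)$ be the value of $F$ at $\omega$ and the beliefs of the resources other than $1$ and $j$. For a block or a round, define
\[
e=P(\text{it is infinite}),\qquad u=\E[\psi(\text{final belief});\ \text{it is finite}]-\psi(\text{initial belief}).
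\]
The two orders agree when both blocks are finite. The value with $j$ first, minus the value with $1$ first, is therefore
\begin{equation}\label{eq:swap}
\big[e_j\psi(\omega_1)+e_1(u_j+\psi(\omega_j))\big]-\big[e_1\psi(\omega_j)+e_j(u_1+\psi(\omega_1))\big]=e_1u_j-e_ju_1.
\end{equation}

The function $\tilde\psi(z)=(1+z)\psi(z/(1+z))$ is convex. A finite round multiplies the odds by a factor $\Theta\le1$, whose law under $P_1$ does not depend on the starting point. A round from odds $z$ has $e=qz/(1+z)$ and, by a change of measure, $u=(\E_1\tilde\psi(z\Theta)-\tilde\psi(z))/(1+z)$. Its ratio
\[
\gamma(z)=\frac ue=-\frac1q\,\E_1\int_\Theta^1\tilde\psi'(zs)\,ds
\]
is thus nonincreasing in $z$.

A round from $z_j$ consists of block $j$ followed by rounds that start from odds above $z_j$. Their number has finite mean, since each is infinite with probability at least $q\omega_j$. The quantity $u-\gamma(z_j)e$ is additive in expectation over these pieces. It is zero for the whole round and nonpositive for each of the later rounds. Therefore
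\[
u_j\ge\gamma(z_j)e_j\ge\gamma(z_1)e_j=u_1e_j/e_1,
\]
and \eqref{eq:swap} is nonnegative.

After block $1$, no remaining resource has odds above $z_1$. From then on, block $j$ followed by the leader rule is the same as one sample of $j$ followed by the leader rule. We have thus shown that $\Delta$ is at least the mean of its value after one round of the leader rule, where $\Delta=0$ once all $m$ selections are made. Almost surely, after finitely many rounds either $j$ is a leader or all selections are made. Since $\Delta$ is bounded, iterating gives $\Delta\ge0$.

\section{Proof of Lemma~\ref{lem:class}(b)}\label{app:classb}
We drop the subscripts of the parameters shared by the class. Let $G=\sum_{i\in\C}g_i$, so that $A_\C=\E[UG+rG(G+1)/2]/D$. By (F1) and \eqref{eq:low}, the following hold outside a rare event:
\begin{itemize}
\item exactly the good resources are utilized, each with $X_i\ge\ell/2$;
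\item no bad resource reaches log-odds $\ell/2$;
\item no resource falls below $\ell/4$ after reaching $\ell/2$.
\end{itemize}

\emph{Step 1: Reduction to beliefs.} Let $i_1,i_2,\dots$ be the utilized resources of $\C$ in order of utilization, with ties ordered by label. Let $T_m=\tau_{i_m}$, or $T_m=\infty$ if there is no $m$th one. Put $\B_m=\C\setminus\{i_1,\dots,i_m\}$.

We apply \eqref{eq:wald} to all counts of resources of $\C$ in $\Psi_\C$. Outside the rare event, $X_{i_m}/D$ then has the coefficient
\[
U+r(G-m+1)=c+r+\sum_{j\in\B_m\cup\J}r_jg_j .
\]
The other log-odds appear as $r\theta_jx_j[T_m]$ with $j\in\B_m$. Given the observations, the mean of $\theta_jx_j$ is $\eta(\omega_j)$, where
\[
\eta(\omega)=\Big(\frac\omega D-\frac{1-\omega}{\bar D}\Big)\log\frac{\omega}{1-\omega}.
\]
Conditioning at each $T_m$ therefore gives
\begin{align}
\Psi_\C&=A_\C\log(\rho L)-C_0+\sum_m\Gamma_m+o(1),\label{eq:red}\\
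\Gamma_m&=\E\Big[\frac{wy}{D}+e^{-y}\omega_{i_m}+r\sum_{j\in\B_m}\eta(\omega_j)+r\sum_{j\in\J}(n_j\wedge M);\ T_m<\infty\Big].\nonumber
\end{align}
Everything in $\Gamma_m$ is evaluated at $T_m$, with $y=X_{i_m}-\log(\rho L)$ and
\[
w=a+r\sum_{j\in\B_m}\omega_j,\qquad a=c+r+\sum_{j\in\J}r_j\omega_j .
\]
The constant $C_0$ collects the terms in $x_j[0]$ and does not depend on the policy.

Let $\Lambda_m^*$ be the value of $\Lambda_m$ at the prior for the function $\varphi(a[0]+r\sum\omega_j)+r\sum\eta(\omega_j)$. We prove the lemma with $C_\C=A_\C\log\rho-C_0+\sum_m\Lambda_m^*$. For $\C=\{i\}$ we have $\Lambda_1^*=\omega_i[0]\varphi(w_i)$ and $C_0=\omega_i[0]w_ix_i[0]/D$, which gives the stated formula.

\emph{Step 2: A bounded substitute for $\eta$.} The \emph{drift} of a function of the belief is its mean increase in one sample. The function $\eta$ is bounded below, has drift $1$, and satisfies $\eta''\ge1/(D\omega(1-\omega)^2)\ge1/D$.

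Let $\eta_K$ be obtained from $\eta$ by replacing the convex function $\eta-\omega^2/(2D)$ with its tangent lines outside the log-odds interval $[-K,K]$. Then $\eta_K$ increases to $\eta$. Its drift is nonnegative and tends to $1$ uniformly on compact subsets of $(0,1)$. Next, one sample multiplies the mean of $\sqrt{\omega(1-\omega)}$ by $b=\int\sqrt{f_0f_1}<1$. Consider
\[
\hat\eta=\eta_K-\epsilon\sqrt{\omega(1-\omega)}.
\]
Where $\sqrt{\omega(1-\omega)}\le\epsilon(1-b)$, the second term alone gives a drift of at least $\omega(1-\omega)$. Elsewhere the first term does so, once $K$ is large.

Thus $\hat\eta$ is continuous on $[0,1]$, $\hat\eta\le\eta$, $\hat\eta-\omega^2/(2D)$ is convex, and the drift of $\hat\eta$ is at least $\omega(1-\omega)$. Since $\varphi''(w)=-1/(Dw)$ and $a\ge r$, the function
\[
F_a=\varphi\Big(a+r\sum\omega_j\Big)+r\sum\hat\eta(\omega_j)
\]
is convex in each argument, and Lemma~\ref{lem:leader} applies to it. The geometric decay above also shows that the sum of $\omega(1-\omega)$ along any entire tape is integrable.

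\emph{Step 3: Lower bound.} The term $e^{-y}\omega_{i_m}$ is nonnegative and has mean $O(\ell)$, and $\omega_{i_m}\ge1-L^{-1/2}$ outside the rare event. By \eqref{eq:Qsub},
\begin{equation}\label{eq:Gam}
\Gamma_m\ge\E\Big[Q(y,w)+r\sum_{j\in\B_m}\eta(\omega_j)+r\sum_{j\in\J}(n_j\wedge M);\ T_m<\infty\Big]-o(1).
\end{equation}
The integrand is bounded below. We may restrict attention to a subsequence on which $\sum_m\Gamma_m$ is bounded.

Let $R_m$ be the first time by which $m$ resources of $\C$ have reached log-odds $\ell/2$. If $R_{m+1}\le T_m<\infty$, then outside the rare event some $j\in\B_m$ has $x_j[T_m]\ge\ell/4$, and $\eta(\omega_j)$ is at least of order $\ell$. By \eqref{eq:Gam} this has probability $o(1)$. So with probability tending to one, $R_m\le T_m<R_{m+1}$ for all $m\le G$, and $i_m$ is the $m$th resource to reach $\ell/2$.

Fix $m$. On $\{R_m<\infty\}$, let $i$ be the $m$th resource to reach $\ell/2$, and let $\B$ be $\C$ without the first $m$ such resources. We follow a potential through two periods.

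Until $R_m$, or until sensing ends if $R_m=\infty$, the potential is $\Lambda_m(\boldsymbol\omega_\C[k];F_{a[k]})$. By Lemma~\ref{lem:leader}, a sample in $\C$ does not decrease its mean. By Lemma~\ref{lem:info} and (C2), a sample of $j\in\J$ decreases its mean by at most $4r\omega_j(1-\omega_j)$ times the posterior probability that $G\ge m$. Other samples leave it unchanged. Its final value on $\{R_m=\infty\}$ contributes $o(1)$, because $\{R_m=\infty,\,G\ge m\}$ is rare.

At $R_m$, outside the rare event, the $m$ resources of $\C\setminus\B$ have log-odds at least $\ell/4$. By (F1), the leader rule started there makes its $m$ selections while touching only beliefs that stay $1-o(1)$, with probability $1-o(1)$. By symmetry and uniform continuity, the potential is then $F_a(\boldsymbol\omega_\B)+o(1)$. Also $g_i=1$ outside the rare event, and $x_i[R_m]-\log(\rho L)\to-\infty$ in probability. At a loss of $o(1)$ in the mean, we may therefore pass to the potential
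\[
Z=g_i\Big[Q\Big(x_i-\log(\rho L),\ a+r\sum_{j\in\B}\omega_j\Big)+r\sum_{j\in\B}\hat\eta(\omega_j)\Big],
\]
which we follow from $R_m$ to $\tau_i$.

A sample of $i$ does not decrease the mean of $Z$, by \eqref{eq:Qsub}. A sample of $j\in\B$ lowers the mean of $Q$ by at most $r\omega_j(1-\omega_j)$, by Lemmas~\ref{lem:beta} and~\ref{lem:info}, and the drift of $\hat\eta$ compensates for this. A sample of $j\in\J$ lowers the mean by at most $4r\omega_j(1-\omega_j)$.

It remains to add up the decreases caused by $\J$ in the two periods. Each $4\omega_j(1-\omega_j)$ is at most $1$, and their sum along the tape is integrable. So the terms after the first $M$ contribute $o(1)$, as does any event of vanishing probability. The total decrease is at most $r\sum_{j\in\J}\E[n_j(T_m)\wedge M;\ T_m<\infty]+o(1)$. Hence
\[
\E\big[Z[\tau_i];\ R_m<\infty\big]+r\sum_{j\in\J}\E\big[n_j(T_m)\wedge M;\ T_m<\infty\big]\ge\Lambda_m(\boldsymbol\omega_\C[0];F_{a[0]})-o(1).
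\]
By (F2), $Z[\tau_i]$ has a bounded second moment. Except with vanishing probability, $R_m$ and $T_m$ are finite together and $(i,\B)=(i_m,\B_m)$. Since $\hat\eta\le\eta$, \eqref{eq:Gam} shows that the left side is at most $\Gamma_m+o(1)$. Letting $\epsilon\to0$ and $K\to\infty$, Fatou's lemma gives $\liminf\Gamma_m\ge\Lambda_m^*$.

\emph{Step 4: Algorithm~\ref{alg}.} The second largest index among the pending resources never increases. Consequently, a pending resource whose belief exceeds its prior is the one being sensed.

Fix tapes with $G\ge m$. Up to its $m$th selection, the leader rule on $\C$ plays finitely many finite rounds, and the log-odds it visits are bounded below. For large $L$, the algorithm plays the same rounds on $\C$, with each infinite round ended by a utilization. By \eqref{eq:pj}, it senses no resource of $\J$ before $T_m$. With probability tending to one, the beliefs in $\B_m$ at $T_m$ are thus those left by the leader rule, and $a=a[0]$. The terms $n_j\wedge M$ contribute $O(M/\ell)=o(1)$.

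Let $\mu$ be the smallest log-odds on the tapes of the good resources of $\C$. Outside the rare event, each $j\in\B_m$ has $x_j[T_m]\le x_j[0]$ and has been sensed only at log-odds of at least $\mu$. By (F1) and (F2), $|\eta(\omega_j[T_m])|$ is bounded by an integrable variable that does not depend on $L$. So the terms in $\eta$ converge to those of $\Lambda_m^*$, which are finite.

From the time it reaches $\ell/2$, resource $i_m$ is sensed without interruption, outside the rare event. Pending resources of earlier classes then have beliefs $O(1/\ell)$, by \eqref{eq:pj}. With probability tending to one, the denominator in step 2 of the algorithm is therefore a fixed number $w+O(1/\ell)$ during this period. By (F2), $y-\log(\lambda/w)$ converges in conditional law to $\chi$. It is bounded below and, for a good resource, has a bounded second moment. Since $\E e^{-\chi}=\lambda/D$, the conditional mean of $wy/D+e^{-y}\omega_{i_m}$ is $\varphi(w)+o(1)$. We conclude that $\Gamma_m\to\Lambda_m^*$, and \eqref{eq:red} completes the proof.

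\section{Proof of Proposition~\ref{prop}}\label{app:prop}
We may assume that $\Psi=O(\ell)$. As $c>0$, sensing lasts beyond $L/2$ with probability $O(\ell/L)$, so the error probabilities are $O(\ell/L)$. We use the law of large numbers with \eqref{eq:low} and its counterpart for bad resources. They show that, with probability tending to one, $p_i\ge(1-o(1))\ell/D_i$ if $i$ is good and $p_i\ge(1-o(1))\ell/\bar D_i$ if it is bad.

Two good resources delay each other at a cost of at least $\min\{r_jp_i,r_ip_j\}$. These costs and the terms $(c+r_ig_i)p_i$ in \eqref{eq:regret} already sum to $(A-o(1))\ell$ in the mean.

The event that $i$ is sensed before $j$ has ever been sensed is independent of $(s_i,s_j)$. On this event, a policy that never returns also pays $r_jg_j(1-g_i)p_i$ whenever it later senses $j$. Both resources are sensed with probability tending to one, which proves the first claim.

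For $k\le L/2$, the closed-form thresholds of \cite{FZS} are $\pm\ell+O(1)$ in log-odds, and the reciprocal of its index is
\[
\frac{\ell-x_i+O(1)}{r_iD_i}+e^{-x_i}\,\frac{\ell+x_i+O(1)}{r_i\bar D_i}.
\]
If $\omega_1[0]$ is small enough, resource $2$ is preferred as long as $x_2\ge x_2[0]$. With probability bounded away from zero, both resources are good and tape $2$ never falls below its start. The pair then costs $r_1p_2$, which adds a positive multiple of $(r_1/D_2-r_2/D_1)\ell$ to the bound $(A-o(1))\ell$.

\end{document}
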